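\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\round}[1]{\left\lfloor #1 \right\rceil}
\DeclareMathOperator{\acc}{acc}

\title{A Short Proof of the No Free Lunch Theorem\\ for Human-AI Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A modest goal for a human-AI team is to be no less accurate than its weakest member. Peng, Garg, and Kleinberg showed that a deterministic rule for turning calibrated predictions into a binary classification can guarantee this only by following one fixed agent whenever nobody is certain. We give a short proof of their theorem for any number of agents, including its conclusion about ties. The proof builds a setting in which every mistake of every agent is also a mistake of the team, so no accuracies need to be computed there and ties need no separate argument. The same construction determines exactly which rules have the guarantee.
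\end{abstract}

\section{Introduction}

A physician and a diagnostic model each estimate the chance that a patient is ill, and the two estimates must be turned into one decision. Suppose both are calibrated: of the patients to whom one of them assigns probability $v$, a fraction $v$ are ill. One might expect a sensible rule, such as averaging, to do at least as well as the weaker of the two.

\citet{peng2025} showed that this expectation fails for almost every rule. They call a rule \textbf{reliable} if it is never less accurate than all of the agents. They call it \textbf{non-collaborative} if, whenever no agent predicts exactly $0$ or $1$, it rounds the prediction of one fixed agent, breaking ties in one fixed way.

\begin{theorem}[Peng, Garg, and Kleinberg]\label{thm:main}
If a collaboration strategy is reliable, then it is non-collaborative.
\end{theorem}

The original proof has two stages. The first builds a setting for each agent, compares accuracies in it by a case analysis, and mixes the settings. This finds an agent who is followed except at ties. The second stage handles ties with two further constructions and a mixture weighted heavily toward one of them.

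Our proof, in Section~\ref{sec:proof}, keeps two of their ideas. For each agent, we take a tuple of predictions on which the strategy overrules that agent, and label it so that the strategy errs. We then restore calibration using inputs on which one agent is uncertain and the others know the label. In the original proof, the uncertain agent may be wrong on such an input, and this loss has to be weighed against a gain elsewhere.

The new idea is to first add heavy inputs on which \emph{all agents make the same prediction and are wrong}. A reliable strategy must follow a unanimous prediction, so it is wrong there too. Every agent is now right at most half the time at each value it predicts, and can therefore be calibrated using only inputs on which \emph{all agents are right}. The strategy never beats an agent on any input, so there is nothing to weigh. Ties disappear because we let the agents break them as the strategy does at $(\frac12,\dots,\frac12)$.

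\section{A No Free Lunch Theorem}\label{sec:result}

We use the model of \citet{peng2025}. An input $X\in\XX$ and a label $Y\in\{0,1\}$ are drawn from a distribution $\DD$. A predictor $P:\XX\to[0,1]$ is \textbf{calibrated} if $\Pr[Y=1\mid P(X)=v]=v$ for each value $v$ that it takes.

\begin{definition}
A \textbf{collaboration setting} $S=(\DD,P_1,\dots,P_n)$ consists of a distribution and $n$ predictors calibrated on it. A \textbf{collaboration strategy} is a function $\CC:[0,1]^n\to\{0,1\}$. The \textbf{accuracies} of agent $i$ and of $\CC$ are
\[
\acc_i(S)=\mathbb{E}\big[m(P_i(X))\big],
\qquad
\acc_\CC(S)=\Pr\big[\CC(P_1(X),\dots,P_n(X))=Y\big],
\]
where $m(v)=\max\{v,1-v\}$.\footnote{We consider settings in which these quantities are defined. Every setting we construct is finite, so Theorem~\ref{thm:main} needs no measurability assumption on $\CC$.}
\end{definition}

For $\alpha\in\{0,1\}$, let $\round{v}_\alpha$ be $0$ if $v<\frac12$, be $1$ if $v>\frac12$, and be $\alpha$ if $v=\frac12$. By calibration, $\acc_i(S)=\Pr[\round{P_i(X)}_\alpha=Y]$ for either choice of $\alpha$.

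\begin{definition}
A strategy $\CC$ is \textbf{reliable} if $\acc_\CC(S)\ge\min_{i\in[n]}\acc_i(S)$ in every collaboration setting $S$. It is \textbf{non-collaborative} if there are $k\in[n]$ and $\alpha\in\{0,1\}$ with $\CC(p)=\round{p_k}_\alpha$ for all $p\in(0,1)^n$.
\end{definition}

\begin{restated}
If a collaboration strategy is reliable, then it is non-collaborative.
\end{restated}

Section 4.2 of \citet{peng2025} restates the theorem as an equivalence, although only this direction is proved or used there. The literal converse fails, because the definition of non-collaborative ignores the boundary of the cube. For instance, a strategy could follow agent $1$ everywhere except that $\CC(1,\dots,1)=0$. When $Y$ is always $1$, it has accuracy $0$ and every agent has accuracy $1$. Our proof also gives the equivalence that does hold.

\begin{proposition}\label{prop:exact}
A strategy $\CC$ is reliable if and only if there are $k\in[n]$ and $\alpha\in\{0,1\}$ such that
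\begin{equation}\label{eq:exact}
\CC(p)\in\big\{\round{p_k}_\alpha,\ p_1,\dots,p_n\big\}\qquad\text{for all }p\in[0,1]^n.
\end{equation}
\end{proposition}

Since $\CC(p)$ is $0$ or $1$, condition \eqref{eq:exact} says that $\CC$ departs from agent $k$ only to side with an agent who is certain.

\section{Implications for Human-AI Collaboration}

\paragraph{Collaboration without a single correction.}
One might read Theorem~\ref{thm:main} as describing a bad trade, in which a team fixes some of a member's errors but introduces more. The proof shows that the team may fix none. Here is the construction for the strategy that rounds the average of two predictions. Each pair below is one input, drawn with probability proportional to its weight.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccl}
\toprule
predictions & label & weight of each & who errs\\
\midrule
$(\frac13,\frac34)$, $(\frac34,\frac13)$ & 0 & 1 & the team and one agent\\
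$(\frac13,\frac13)$ & 1 & 2 & the team and both agents\\
$(\frac34,\frac34)$ & 0 & 2 & the team and both agents\\
$(\frac13,0)$, $(0,\frac13)$ & 0 & 3 & nobody\\
$(\frac34,1)$, $(1,\frac34)$ & 1 & 9 & nobody\\
\bottomrule
\end{tabular}
\end{center}
Each agent is calibrated and has accuracy $25/30$, while the team has accuracy $24/30$.

\paragraph{Overriding only when certain.}
\citet{peng2025} propose giving one agent the decision and letting the others intervene only when they are certain. By Proposition~\ref{prop:exact}, every reliable strategy has this form.

\paragraph{Knowing more than calibration.}
A closely related theorem of \citet{deoliveira2021} concerns a decision maker who knows the prior and each information source, but not how the sources are correlated. With two states and two actions, following the best source is optimal in the worst case. Nothing else is optimal if that source is unique and all sources have full support. Their proof uses the minimax theorem, the Blackwell order and, for uniqueness, optimal transport duality. In the other direction, \citet{guo2026} show that knowing the joint distribution of calibrated forecasts can be enough to beat every single forecaster. We use neither result.

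\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix a reliable strategy $\CC$, and write $r(v)=\CC(v,\dots,v)$ for its response to a unanimous prediction $v$.

\subsection{Preliminaries}

\paragraph{Unanimity.}
Consider a setting with a single input, on which $\Pr[Y=1]=v$ and every agent predicts $v$. Each agent has accuracy $m(v)$, so reliability forces $r(v)$ to be a most likely label. Thus
\begin{equation}\label{eq:unanimity}
r(v)=\round{v}_\alpha\quad\text{for all }v\in[0,1],\qquad\text{where }\alpha:=r(\tfrac12).
\end{equation}

\paragraph{Right and wrong.}
Say that an agent who predicts $v$ is \textbf{right} if the label is $r(v)$, and \textbf{wrong} otherwise. By \eqref{eq:unanimity}, an agent is calibrated exactly when, conditional on each value $v$ it predicts, it is right with probability $m(v)$. Its accuracy is then its probability of being right.

\subsection{Main Proof}

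\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:unanimity}, it suffices to find $k$ with $\CC(p)=r(p_k)$ for all $p\in(0,1)^n$. Suppose instead that for each $k$ there is a tuple $p^k\in(0,1)^n$ with $\CC(p^k)\ne r(p^k_k)$. Let $V\subset(0,1)$ be the finite set of all coordinates of these tuples. Take the following distinct inputs, for $k,i\in[n]$ and $v\in V$, with probabilities proportional to their weights. The weights $t_{i,v}\ge0$ are chosen below, and inputs of weight zero are discarded.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clccl}
\toprule
input & predictions & label & weight & consequence\\
\midrule
$a_k$ & $p^k$ & $1-\CC(p^k)$ & $1$ & $\CC$ is wrong, agent $k$ is right\\
$b_v$ & $(v,\dots,v)$ & $1-r(v)$ & $n$ & $\CC$ and all agents are wrong\\
$c_{i,v}$ & $v$ for agent $i$, $r(v)$ for the others & $r(v)$ & $t_{i,v}$ & all agents are right\\
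\bottomrule
\end{tabular}
\end{center}

\emph{Every agent can be calibrated.} Predictions of $0$ or $1$ always equal the label, so consider an agent $i$ and a value $v\in V$. Among the $a$- and $b$-inputs on which $i$ predicts $v$, let $R$ be the weight on which it is right and $W$ the weight on which it is wrong. Then $R\le n\le W$, since the $a$-inputs have total weight $n$ and so does $b_v$. The only other input on which $i$ predicts $v$ is $c_{i,v}$. Set
\[
t_{i,v}=\frac{m(v)}{1-m(v)}\,W-R,
\]
which is nonnegative because $\frac12\le m(v)<1$. Conditional on predicting $v$, agent $i$ is now right with probability $(R+t_{i,v})/(R+t_{i,v}+W)=m(v)$, as required.

\emph{Every agent beats $\CC$.} The strategy can be right only on $c$-inputs. Each agent $k$ is right on all $c$-inputs, and also on $a_k$. So $\CC$ is strictly less accurate than every agent, contradicting reliability.
\end{proof}

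This completes the proof of the theorem. The exact characterization follows by letting the tuples $p^k$ lie on the boundary.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $\CC$ be reliable, and suppose that \eqref{eq:exact} fails for every $k$ when $\alpha=r(\frac12)$. Choose $p^k\in[0,1]^n$ so that $\CC(p^k)$ differs from $r(p^k_k)$ and from every coordinate of $p^k$. Build the setting above, with $V$ the set of those coordinates that lie in $(0,1)$. A prediction of $0$ or $1$ on $a_k$ differs from $\CC(p^k)$, so it equals the label. The rest of the argument is unchanged and gives a contradiction.

Conversely, let $\CC$ be any strategy satisfying \eqref{eq:exact}, and let $S$ be any setting. By calibration, a prediction of $0$ or $1$ equals $Y$ almost surely. Hence $\CC$ almost surely outputs $Y$ whenever it departs from $\round{P_k(X)}_\alpha$, and so $\acc_\CC(S)\ge\acc_k(S)$.
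\end{proof}

\section{Conclusion}

The No Free Lunch theorem follows from one observation. Mistakes that everyone shares give the team no advantage over its members, and once there are enough of them, every member can be calibrated without making any further mistake. A team that overrules each member somewhere, without the backing of an agent who is certain, can therefore be made to inherit all of their errors and add more.

\paragraph{Open Problems.}
\citet{peng2025} ask what happens with more than two labels. Our construction relies on calibration at a given value being a single equation, which the single weight $t_{i,v}$ can solve. With more labels, the wrong labels must also occur in the correct proportions, and inputs on which everyone is right cannot adjust these. We leave open whether an equally short argument exists in that case.

\end{document}
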